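# Bounding the Number of Training Points Reconstructed from DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction bounds for DP-SGD usually assume an adversary who knows every training point except one. They become vacuous once the noise is too small to protect that point. We ask what protection remains if the adversary knows none of the training points. Suppose a model with $d$ parameters is trained for $T$ full-batch steps with noise multiplier $\sigma$, and each point can be guessed a priori with probability $e^{-k}$. We show that the worst-case number of points reconstructed from a large dataset is asymptotically
$$a\,\frac{dT}{k},\qquad\text{where}\qquad \frac{\sinh a}{a}=\sqrt{\frac{T}{2\sigma^2k}},$$
with $a=0$ if the square root is at most one. This number does not depend on the size of the dataset. Our upper bound is non-asymptotic and holds for every loss, optimizer and prior with independent points. It rests on an exponential strong converse for the Gaussian multiple-access channel with feedback. Our matching attack works against plain DP-SGD with a fixed smooth loss when the noise is small, and at other noise levels when the adversary chooses the update rule.

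## 1 Introduction

Hayes, Mahloujifar and Balle (2023) bound the probability that an *informed* adversary reconstructs a training point from DP-SGD, and give an attack that comes close to their bound. The attack begins by subtracting the gradients of all the other training points. In an appendix they omit this step, and find that 128 other points are enough to reduce the attack to random guessing.

This experiment suggests that training points hide one another. If so, the effect matters most when the noise is too small to stop an informed adversary. The privacy guarantee cannot capture it, because a mechanism that publishes a separate noisy copy of each point can have the same guarantee. DP-SGD instead passes all points through the same $dT$ noisy sums.

We therefore ask: *how many points can be reconstructed from DP-SGD by an adversary who knows none of them?* There are two difficulties. Training is adaptive, so the gradients of independent points can become correlated and reinforce each other against the noise. The adversary may also decide which points to attack after seeing the output.

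Our contributions are the following.

- We prove a non-asymptotic bound on the number of reconstructed points (Theorem 2). Its main term does not depend on the dataset size, and it remains informative where the informed bound is essentially one.
- We give a loss and an attack that asymptotically attain the bound, including its constant (Theorem 3).
- We show that adaptivity changes the answer. Near the noise level at which the informed bound fails, it enlarges the dataset that can be fully recovered by an unbounded factor (Section 4.2).

## 2 Reconstruction Without Knowledge of the Training Set

**DP-SGD.** We scale the clipping norm to one. On a dataset $Z_1,\dots,Z_m$, step $t=1,\dots,T$ releases
$$g_t=\sum_{i\in B_t}\mathrm{clip}\big(\nabla_\theta\ell(\theta_t,Z_i)\big)+\mathcal N(0,\sigma^2I_d).$$
The batch $B_t$ is the whole dataset unless we say otherwise. *Plain* DP-SGD sets $\theta_{t+1}=\theta_t-g_t$. A *general update rule* lets $\theta_{t+1}$ be any function of $g_1,\dots,g_t$. The usual privacy analysis covers general update rules, which include momentum, Adam and a malicious federated learning server.

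**Threat model.** The points $Z_i\sim\pi_i$ are independent. The adversary knows the priors and the algorithm, and observes $g=(g_1,\dots,g_T)$.

**Definition 1.** An attack with *baseline* $\kappa\in(0,1)$ outputs sets $A_1(g),\dots,A_m(g)$ with $\pi_i(A_i(g))\le\kappa$. Point $i$ is *reconstructed* if $Z_i\in A_i(g)$. We write $N$ for the number of reconstructed points and $\gamma=\mathbb EN/m$ for the success rate.

For $m=1$, with $A_1$ the ball of acceptable error around a guess, this is the reconstruction robustness of Balle et al. (2022). If all points share one prior, the natural output is an unordered list of $m$ guesses. Each $A_i$ is then the union of $m$ balls, $\kappa$ is $m$ times the baseline of one guess, and $\gamma$ is the success probability against any fixed target.

Logarithms are natural, and throughout we put
$$k=\log\frac1\kappa,\qquad r=\sqrt{\frac{T}{2\sigma^2k}}.$$

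**Existing bounds.** The bound of Hayes et al. applies to each point, and for full batches it reads
$$\gamma\le\Phi\big(\Phi^{-1}(\kappa)+\sqrt T/\sigma\big)\tag{1}$$
(see also Kaissis et al., 2023). Here $\Phi$ is the standard normal distribution function, with density $\varphi$. As $k\to\infty$, the right side tends to zero for $r<1$ and to one for $r>1$.

For $r>1$ one can still use Fano's inequality, since the output carries at most $\frac{dT}2\log(1+\frac{m^2}{d\sigma^2})$ nats. The resulting bound on $\mathbb EN$ grows with $m$ and does not detect the transition at $r=1$. Appendix A discusses other related work.

## 3 Bounding the Number of Reconstructions

Let $a(r)=0$ for $r\le1$. For $r>1$, let $a(r)$ be the positive solution of $\sinh a=ra$. This function is continuous and nondecreasing. All proofs are in Appendix B.

### 3.1 Upper bound

**Theorem 2.** Fix any loss, update rule and priors, and any attack with baseline $\kappa$. For $\tau\in(0,1)$, let
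$$b_\tau=\frac1{(1-\tau)^2}\;a\!\left(\frac{r+2\tau}{(1-\tau)^2}\right).$$

1. For any fixed set of $j>b_\tau dT/k$ indices, the probability that all $j$ points are reconstructed is at most $\kappa^{\tau^2j}$. This holds even if the adversary is given the other $m-j$ points.
2. The expected number of reconstructed points satisfies
$$\mathbb EN\le b_\tau\frac{dT}{k}+m\kappa^{\tau^2}.\tag{2}$$

When $k\gg\log m$ we can take $\tau$ small, and (2) is approximately $a(r)\,dT/k$.

The proof maps each released coordinate monotonically to a standard Gaussian $u$, given the earlier coordinates. If the coordinate carries $h$ nats, the gradient sum has covariance at least $2\sigma\sinh h$ with $u$. A training point can contribute to this covariance only by revealing information about itself, and these amounts add up to at most the total information. Comparing the two estimates gives $\sinh a\le ra$. To obtain exponentially small probabilities, we run the argument conditionally on the attack's success.

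**Mini-batches.** Suppose the batches are chosen independently of the data, and fix $T_0$. Then (2) holds with $r=\sqrt{T_0/(2\sigma^2k)}$, after adding the expected number of points used in more than $T_0$ batches. For Poisson sampling at rate $q$, the added term is $m\,\mathbb P[\mathrm{Bin}(T,q)>T_0]$.

### 3.2 Lower bound via an adaptive attack

Let the points be uniform on a set of $n$ candidates. The attack outputs a list of at most $m$ candidates and must match points exactly, so $\kappa=m/n$. We fix $r>1$ and consider a sequence of problems with
$$T\to\infty,\quad \frac{dT}k\to\infty,\quad \log(mdT)=o(k),\quad \log T=o(d),\quad \frac{mk}{dT}\to\beta\in(0,\infty].\tag{3}$$

**Theorem 3.** Assume (3) and let $0<b<\min\{\beta,a(r)\}$. There are a loss that is smooth in $\theta$, an initialization, an update rule and an attack for which $N\ge(b-o(1))\,dT/k$ with probability tending to one. If $\sigma^2\log(dT)\to0$, the update rule can be plain DP-SGD.

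The last condition is equivalent to $T\log(dT)=o(k)$. It describes high-entropy points trained on for a moderate number of steps.

> **Algorithm 1: Adaptive attack (outline)**
>
> 1. In the first few steps, about $b\,dT/k$ points announce short random tags through their gradients.
> 2. The tags are sorted, which assigns these points to groups of constant size.
> 3. Each point has a Gaussian codeword. Its gradient is a signed multiple of the error in the current public estimate of that codeword. The signs make the errors within a group add constructively.
> 4. The adversary outputs the candidates whose codewords are nearest to the final estimates.

Step 3 uses the feedback code of Kramer (2002). DP-SGD imposes three constraints that this code does not face: all points use the same loss, every gradient is clipped, and a point sees the past only through $\theta_t$. The rest of the construction handles these.

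Letting $\tau\to0$ in Theorem 2 and $b\to\min\{\beta,a(r)\}$ in Theorem 3 answers our question.

**Corollary 4.** Under (3), the supremum of $\mathbb EN$ over losses, initializations, update rules and attacks is
$$(1+o(1))\min\Big\{m,\ a(r)\frac{dT}{k}\Big\}.$$
If $\sigma^2\log(dT)\to0$, the same holds for plain DP-SGD.

## 4 Evaluation of the Bound

The numbers in this section are evaluations of the formulas above. No models were trained.

### 4.1 Effect of the dataset size

Take a linear layer with $d=6{,}410$, trained for $T=100$ steps with $\sigma=0.05$ on $m=50{,}000$ images. We use the uniform pixel prior from the appendix of Hayes et al., under which one guess succeeds with probability at most $4^{-3072}$. With $m$ guesses, $k\approx4{,}248$ and $r\approx2.17$.

Bound (1) allows essentially every image to be reconstructed, and Fano's inequality allows about 1,400. Theorem 2 with $\tau=0.05$ gives $\mathbb EN\le430$, so $\gamma<0.9\%$.

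By Corollary 4, such protection begins only when $mk$ exceeds $a(r)\,dT$. In the experiment that motivated our question, $mk\approx300$ and $dT\approx8\times10^5$. This suggests that the failure seen there is specific to the model and attack, although a prior of ten candidates lies outside regime (3).

### 4.2 Effect of adaptivity

Suppose the map from points to gradients at each step is fixed in advance. The contributions of different points are then independent, so the output carries at most $\frac{dT}2\log(1+\frac m{d\sigma^2})$ nats. By Fano's inequality, recovering all of $m=b\,dT/k$ points with probability tending to one requires $e^{2b}-1\le2br^2$.

| $r$ | 1.01 | 1.1 | 2 | 10 |
|---|---|---|---|---|
| Upper limit on $b$ without adaptivity | 0.020 | 0.185 | 1.17 | 3.24 |
| $a(r)$ | 0.245 | 0.763 | 2.18 | 4.50 |

As $r\downarrow1$, the first row behaves like $2(r-1)$ and the second like $\sqrt{6(r-1)}$. Treating the other gradients as independent noise can therefore understate the size of a recoverable dataset by an arbitrarily large factor.

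## 5 Conclusion

When DP-SGD no longer protects a point from an informed adversary, it still limits an uninformed adversary to about $a(r)\,dT/k$ reconstructions, and this constant is optimal. Our lower bound is asymptotic and uses a specially designed loss. We do not know the exact constant for mini-batches, or for plain DP-SGD with large noise, where the parameters may be too few to store the state of our attack.

## Appendix A: Discussion of related work

**Reconstruction bounds and attacks.** Kulynych et al. (2025) extend (1) to several notions of risk under $f$-DP. Cairney-Leeming et al. (2026) locate a transition for a single target where the privacy budget is comparable to the data dimension. Bourne and Allison (2026) give bounds for DP-SGD that do not depend on the parameter count. Steinke et al. (2023) and Mahloujifar et al. (2025) bound the number of correct guesses about many points. They use only the privacy guarantee, so they cannot detect competition between points.

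For aggregated gradients, Elkordy et al. (2023) prove mutual information bounds that improve with the number of users, under assumptions on the gradient distribution. Fowl et al. (2022) show that a malicious server can extract many points from an aggregate.

**Channels with feedback.** DP-SGD can be viewed as a Gaussian multiple-access channel with feedback, whose senders are the training points. Ozarow (1984) found the capacity for two senders. Kramer (2002) gave codes for any number of senders with equal power, and Sula et al. (2020) proved their sum rate optimal. These are the closest results to ours, and the equation defining $a(r)$ is the many-sender limit of that sum rate.

The converse of Sula et al. concerns decoding all messages with probability tending to one. It does not control which of the $\binom mj$ subsets of a larger dataset might be decoded. For that we need the exponential bound in Theorem 2(1), and we know of no earlier bound of this kind. Clipping matters here, since strong converses fail when power is constrained only in expectation (Truong et al., 2015).

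**Techniques.** Comparing individual and total information is the dependence balance idea of Hekstra and Willems (1989). Conditioning on success is a standard route to strong converses (Tyagi and Watanabe, 2020). Rioul (2017) uses monotone transport to prove entropy inequalities, and Lemma 5(i) is close to the continuity estimates of Polyanskiy and Wu (2016). Storing a computation in the parameters of SGD appears in Abbe and Sandon (2020) and Annamalai (2024).

## Appendix B: Proofs

### B.1 A one-dimensional inequality

Here $\|\cdot\|$ is the $L^2$ norm. We use Talagrand's (1996) inequality: if $X\sim P$ and $X'\sim\mathcal N(s,1)$ are coupled monotonically, then $\|X-X'\|^2\le2\,\mathrm{KL}(P\,\|\,\mathcal N(s,1))$.

**Lemma 5.** Let $S$ be a bounded real function of a random variable $W$, and let $Y$ be a real random variable with
$$\Delta=\mathbb E\,\mathrm{KL}\big(P_{Y|W}\,\|\,\mathcal N(S,1)\big)<\infty.$$
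Put $u=\Phi^{-1}(F_Y(Y))$, where $F_Y$ is the distribution function of $Y$. Put $h=I(S;S+\xi)$, where $\xi$ is standard normal and independent of $S$. Then

(i) $I(W;Y)\le h+2\sqrt{h\Delta}+\Delta$;

(ii) $\mathbb E[Su]\ge2\sinh h-4\sqrt{h\Delta}-\Delta$.

*Proof.* Take $\xi=\Phi^{-1}(F_{Y|W}(Y))$, which is standard normal and independent of $W$. Let $Y^\circ=S+\xi$. Talagrand's inequality gives $\delta:=\|Y-Y^\circ\|\le\sqrt{2\Delta}$.

Let $p$ be the density of $Y^\circ$, let $U=\Phi^{-1}\circ F_{Y^\circ}$, and let $u^\circ=U(Y^\circ)$. The function $\varphi\circ\Phi^{-1}$ is concave, so
$$p(y)=\mathbb E\varphi(y-S)\le\varphi\big(\Phi^{-1}(\mathbb E\Phi(y-S))\big)=\varphi(U(y)).$$
Hence $U'=p/\varphi(U)$ takes values in $(0,1]$. Since $u^\circ$ and $\xi$ have the same law,
$$h=\mathbb E\log\frac{\varphi(\xi)}{p(Y^\circ)}=\mathbb E\big[-\log U'(Y^\circ)\big].$$
Gaussian integration by parts in $\xi$ gives $\mathbb E[\xi u^\circ]=\mathbb EU'(Y^\circ)$. Integration by parts in $u^\circ$ gives $\mathbb E[Y^\circ u^\circ]=\mathbb E[1/U'(Y^\circ)]$. Both are justified because $U(y)-y$ is bounded. By convexity of $\sinh$ on $[0,\infty)$,
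$$\mathbb E[Su^\circ]=2\,\mathbb E\sinh\big(-\log U'(Y^\circ)\big)\ge2\sinh h.\tag{4}$$
Since $1-x\le-\log x$, we also have
$$\|\xi-u^\circ\|^2=2\,\mathbb E[1-U'(Y^\circ)]\le2h.\tag{5}$$

(i) Define
$$\iota(s,y)=\log\frac{\varphi(y-s)}{p(y)}=sy-\frac{s^2}2-\log\mathbb Ee^{Sy-S^2/2}.$$
This function is concave in $y$, with derivative $s-\mathbb E[S\mid Y^\circ=y]$. Bounding it by its tangent at $Y^\circ$ gives
$$I(W;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|W}\|p)=\Delta+\mathbb E\,\iota(S,Y)\le\Delta+h+\delta\,\|S-\mathbb E[S|Y^\circ]\|.$$
The last norm equals $\|\xi-\mathbb E[\xi|Y^\circ]\|$, which is at most $\|\xi-u^\circ\|$. Now apply (5).

(ii) Let $v=u-u^\circ$. Both $u$ and $u^\circ$ are standard normal, so $\mathbb E[u^\circ v]=-\|v\|^2/2$. Moreover $u$ is a nondecreasing function of $Y$. The rearrangement inequality therefore gives $\mathbb E[f(Y)v]\ge0$ for every nondecreasing $f$ with $f(Y)\in L^2$.

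Taking $f=U$, which is 1-Lipschitz, we get
$$\tfrac12\|v\|^2\le\mathbb E[(U(Y)-u^\circ)v]\le\delta\|v\|,$$
so $\|v\|\le2\delta$. Next write $S=Y-(Y-Y^\circ)-(\xi-u^\circ)-u^\circ$ and take $f(y)=y$. With (5), this gives
$$\mathbb E[Sv]\ge-\delta\|v\|-\sqrt{2h}\,\|v\|+\tfrac12\|v\|^2\ge-\tfrac12\delta^2-2\delta\sqrt{2h}.$$
Adding (4) proves (ii). ∎

### B.2 Proof of Theorem 2

**Reduction.** Relabel the chosen points as $Z=(Z_1,\dots,Z_j)$, with prior $\pi=\bigotimes_{i\le j}\pi_i$. Condition on the other points and on any auxiliary randomness. Subtract the known gradients, divide by $\sigma$, and list the $M=dT$ released coordinates in order. The output is then equivalent to $Y=(Y_1,\dots,Y_M)$, where
$$Y_l=S_l+\mathcal N(0,1),\qquad S_l=\sum_{i\le j}X_{il}.$$
Each $X_{il}$ is a function of $(Z_i,Y_{<l})$, and clipping ensures
$$\sum_lX_{il}^2\le T/\sigma^2=2kr^2.\tag{6}$$

Suppose all $j$ points are reconstructed with probability $e^{-\Delta}>0$. Let $Q$ be the law of $(Z,Y)$ conditioned on this event. Until the end of part 1, all expectations and informations are taken under $Q$. The divergence of $Q$ from the original law is $\Delta$, so the chain rule gives
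$$\Delta=\mathrm{KL}(Q_Z\|\pi)+\sum_l\mathbb E\,\mathrm{KL}\big(Q_{Y_l|Z,Y_{<l}}\,\|\,\mathcal N(S_l,1)\big).\tag{7}$$

**Success requires information.** Define
$$J=\mathbb E\,\mathrm{KL}(Q_{Z|Y}\|\pi)=\mathrm{KL}(Q_Z\|\pi)+I(Z;Y).$$
Given $Y$, the vector $Z$ lies in a set of prior mass at most $\kappa^j$. Hence $J\ge jk$. Since $\pi$ is a product measure,
$$J\ge\sum_i\mathbb E\,\mathrm{KL}(Q_{Z_i|Y}\|\pi_i)\ge\sum_iI(Z_i;Y).\tag{8}$$

**Information requires covariance.** Apply Lemma 5 to $(Z,Y_l)$ conditionally on $Y_{<l}$. This defines $u_l$, which is standard normal given $Y_{<l}$, and $h_l\ge0$, which is a function of $Y_{<l}$. Let $H=\sum_l\mathbb Eh_l$. Take expectations and sum over $l$. By (7), Cauchy–Schwarz and Jensen's inequality,
$$J\le(\sqrt H+\sqrt\Delta)^2,\qquad \sum_l\mathbb E[S_lu_l]\ge2M\sinh\frac HM-4\sqrt{H\Delta}-\Delta.\tag{9}$$

**Clipping limits covariance.** Fix $\lambda>0$ and condition on $(Z_i,Y_{<l})$, so that $X_{il}$ is a constant. Apply the inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ with $P=Q_{Y_l|Z_i,Y_{<l}}$, $P'=Q_{Y_l|Y_{<l}}$ and $f=\lambda X_{il}u_l$. After averaging,
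$$\lambda\,\mathbb E[X_{il}u_l]\le I(Z_i;Y_l\mid Y_{<l})+\tfrac12\lambda^2\,\mathbb EX_{il}^2.$$
By (6) and (8), the right side sums over $i$ and $l$ to at most $J+\lambda^2jkr^2$. Optimizing $\lambda$ yields
$$\sum_l\mathbb E[S_lu_l]\le2r\sqrt{jkJ}.\tag{10}$$

**Part 1.** Suppose that $\Delta\le\tau^2jk$. Write $H=x^2jk$ with $x\ge0$, and $b=jk/M$. From $J\ge jk$ and (9) we get $x\ge1-\tau$. Combining (9) and (10) gives
$$\frac{2\sinh(bx^2)}{b}\le2r(x+\tau)+4x\tau+\tau^2.$$
After division by $x^2$, the left side increases with $x$ and the right side decreases. The inequality therefore also holds at $x=1-\tau$, where it implies
$$\sinh\big((1-\tau)^2b\big)\le(r+2\tau)\,b.$$
This forces $b\le b_\tau$, contrary to the assumption on $j$. Hence $e^{-\Delta}<\kappa^{\tau^2j}$.

**Part 2.** Let $j=\lfloor b_\tau dT/k\rfloor+1$. The claim is trivial if $j>m$. Otherwise, summing part 1 over ordered $j$-tuples of distinct indices gives
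$$\mathbb E\big[(N-j+1)_+^j\big]\le\mathbb E[N(N-1)\cdots(N-j+1)]\le\big(m\kappa^{\tau^2}\big)^j.$$
By Jensen's inequality, $\mathbb EN\le j-1+m\kappa^{\tau^2}$.

For mini-batches, condition on the batches and count only the points used at most $T_0$ times. These satisfy (6) with $T_0$ in place of $T$, and the rest of the proof is unchanged. ∎

**Remark 6.** The argument also gives an exponential strong converse for a fixed number $j$ of senders with independent uniform messages, each with energy at most $MP$. The Gaussian maximum entropy bound gives
$$I(Z_i;Y_l\mid Y_{<l})\ge-\tfrac12\log\mathbb E(u_l-\lambda X_{il})^2.$$
Summing over $l$, optimizing $\lambda$, and using (8) and concavity, we can replace the right side of (10) by $jM\sqrt{P(1-e^{-2J/(jM)})}$.

If decoding succeeds with probability $e^{-o(M)}$ along a subsequence, then (9) shows that $H/M$ is bounded there. Any limit point $h$ is at least the sum rate and satisfies $4\sinh^2h\le j^2P(1-e^{-2h/j})$. The largest such $h$ is Kramer's sum rate. Above that rate, the probability of correct decoding thus decays exponentially.

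### B.3 Proof of Theorem 3

We first prove the version of Kramer's code that we need.

**Lemma 7.** Let $c>0$, let $K$ be a power of two, and put $w=e^{-2c/K}$. Suppose $K$ senders hold independent standard normals $V_i$. In each round, the sum of their inputs plus $\mathcal N(0,1)$ noise is made public. There is a scheme, in which sender $i$'s input is linear in $V_i$ and the earlier outputs, with the following properties.

1. Every input has variance at most $\lambda_K/K$, where $\lambda_K\to2\sinh^2(c)/c$ as $K\to\infty$.
2. After $R\ge K$ rounds, each $V_i$ has a linear estimate with error variance at most $w^{R-K}$.

*Proof.* Let $e_1,\dots,e_K\in\{\pm1\}^K$ be the rows of a Hadamard matrix, extended periodically. In round $l$, sender $i$ inputs $\alpha_le_{l,i}(V_i-\hat V_i)$, where $\hat V$ is the current posterior mean and
$$K\alpha_l^2=w^{-l}-w^{-(l-K)_+}.$$
This adds $K\alpha_l^2$ to the posterior precision in direction $e_l$ and leaves the other directions unchanged. By induction, the posterior covariance before round $l$ is diagonal in the Hadamard basis, with eigenvalues $w^{(l-i)_+}$ for $i=1,\dots,K$.

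Each sender's error variance is the mean of these eigenvalues, which proves part 2. Since $K\alpha_l^2\le w^{-l}(1-w^K)$ and $w^{(l-i)_+}\le w^{l-i}$, part 1 holds with
$$\lambda_K=(1-w^K)\frac1K\sum_{i=1}^Kw^{-i}\ \longrightarrow\ (1-e^{-2c})\frac{e^{2c}-1}{2c}=\frac{2\sinh^2c}{c}.\qquad∎$$

**Parameters.** Since $b<a(r)$, we have $2\sinh^2(b)/b<2br^2$. We can therefore fix $c>b$, a power of two $K$, and $\omega\in(0,\frac14)$ such that
$$\lambda_K<(1-2\omega)^2\,2br^2.\tag{11}$$
Next fix $R\ge K$ so large that $\eta=w^{(R-K)/2}$ satisfies
$$\frac K{bR}\log\frac1{4\sqrt e\,\eta}>1.\tag{12}$$
This is possible because the left side tends to $c/b$.

Let $j\sim b\,dT/k$ be a multiple of $K$. Then $j\to\infty$, $j\sim2br^2d\sigma^2$, and eventually $j\le\min\{m,dT\}$. By (3), $\sigma^2\log(dT)=o(\min\{T,j\})$. We can thus choose a power of two $L$ with
$$\sigma^2\log(dT)=o(L),\qquad L=o(\min\{T,j\}).$$
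If $\sigma^2\log(dT)\to0$, take $L=1$. Divide the steps into blocks of length $L$.

We first prescribe the gradients using a random design, and then realize them by a loss. "With high probability" means with probability tending to one. The training points are distinct with high probability, since $m^2/n\to0$, and we condition on distinct values.

**Assigning roles.** Fix $b'\in(b,\beta)$. Declare each candidate active independently with probability $b'dT/(km)$, and give it a uniform tag in $\{1,\dots,j^3\}$. With high probability the dataset contains at least $j$ and at most $O(j)$ active points, and their tags are distinct.

Give each tag an independent uniform signature in $\{\pm1\}^{dL}$. In the first block, an active point sends its signature divided by $2\sqrt d$, which has norm $1/2$ in each step. Other points send zero.

For each tag, take the inner product of its signature with the output of the block, and multiply by $2/(L\sqrt d)$. The result is the indicator that the tag is present, plus a centered sub-Gaussian error with variance proxy
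$$O\Big(\frac j{dL}+\frac{\sigma^2}L\Big)=o\Big(\frac1{\log(dT)}\Big).$$
By a union bound, thresholding at $1/2$ recovers the set of tags with high probability. The points with the $j$ smallest tags become senders, and their ranks divide them into $G=j/K$ ordered groups. All other points send zero from now on.

**Separating the groups.** Let $p=\lfloor d/\lceil G/L\rceil\rfloor$. Then $p\sim dLK/j$ and $\log(dT)=o(p)$. Assign to each group a row $e$ of an $L\times L$ Hadamard matrix and a set of $p$ coordinates. Groups with the same row receive disjoint sets.

To input $v\in\mathbb R^p$ during a block, a sender uses the gradient $\sigma e_tv/\sqrt L$ on its group's coordinates in the block's $t$-th step. Combine the block's outputs on these coordinates with weights $e_t/(\sigma\sqrt L)$. This gives the sum of the group's inputs plus $\mathcal N(0,I_p)$, with independent noise across groups.

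**Sending codewords.** Give each candidate $z$ an independent codeword $V(z)\sim\mathcal N(0,I_\Lambda)$, where
$$\Lambda=p\Big\lfloor\frac{T/L-1}{R}\Big\rfloor\sim\frac{kK}{bR}.$$
In each period of $R$ blocks, every group runs $p$ parallel copies of Lemma 7 on fresh codeword coordinates. Gradients are zero in any leftover steps.

The outputs of these copies are rounded to a grid of fixed mesh $\zeta$ before they are used. By linearity, rounding changes each coordinate of each input, output and estimate by at most $C\zeta$, where $C$ depends only on $c,K,R$.

Without rounding, an input vector has $p$ independent centered Gaussian coordinates, each of variance at most $\lambda_K/K$. There are at most $jT$ input vectors, and $\log(jT)=o(p)$. Chi-square concentration shows that, with high probability, all the corresponding gradients have squared norm at most
$$(1+o(1))\frac{\sigma^2p\lambda_K}{LK}=(1+o(1))\frac{\lambda_K}{2br^2}.$$
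Likewise, all $j$ final estimation errors have norm at most $(1+o(1))\eta\sqrt\Lambda$. By (11), we can fix $\zeta$ so that, with rounding and with high probability, all gradients have norm at most $1-\omega$ and all errors have norm at most $2\eta\sqrt\Lambda$.

**Decoding.** A ball of radius $4\eta\sqrt\Lambda$ has volume at most $(2\pi e)^{\Lambda/2}(4\eta)^\Lambda$, and hence Gaussian measure at most $(4\sqrt e\,\eta)^\Lambda$. The probability that some sender's codeword has another codeword within that distance is at most $jn(4\sqrt e\,\eta)^\Lambda$. This tends to zero by (12), since $\log(jn)\sim k$. Nearest-codeword decoding therefore recovers all $j$ senders with high probability.

**Realization with a general update rule.** The gradient prescribed for $z$ at step $t$ has the form $x(z,s_t)$. The public state $s_t$ consists of $t$, the selected tags, and the rounded outputs of the current period. By averaging, fix a design for which the events above have high probability.

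There are countably many states. Give them addresses $o_s\in\mathbb R^d$ at mutual distance at least one. Using smooth cutoffs, define a loss that equals $\langle x(z,s),\theta\rangle$ near $o_s$. The update rule computes $s_t$ and sets $\theta_t=o_{s_t}$. With high probability no gradient is clipped, which proves the first claim.

**Realization with plain DP-SGD.** Now suppose $\sigma^2\log(dT)\to0$, so that $L=1$. Write $y_t=\sum_ix(Z_i,s_t)+\mathcal N(0,\sigma^2I_d)$ for the prescribed output. Then $s_{t+1}=F(s_t,y_t)$ for a Borel map $F$. Add a starting state $s_0$ with $F(s_0,\cdot)=s_1$, and put $y_0=0$.

For $t\ge2$ and without rounding, the coordinates of $y_t/\sigma$ are independent centered Gaussians of bounded variance. Since $\log T=o(d)$, with high probability $\|y_t\|\le C'\sigma\sqrt d=O(\sqrt j)$ for all $t\ge2$, also after rounding. In addition $\mathbb E\|y_1\|^2=O(j)$. Thus $\|y_t\|\le j^{3/4}$ for all $t$ with high probability. Include these events when fixing the design, and let $F$ move to a single failure state if they fail.

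A ball of radius $O(\sqrt d)$ contains $e^{O(d)}$ grid points. Since $j\log j=o(d)$, the number of states is now at most
$$T\cdot j^{3j}\cdot e^{O(d)}=e^{O(d)}.$$
A maximal $3j^{3/4}$-separated subset of the ball of radius $\omega m/3$ has at least $(\omega m/(9j^{3/4}))^d\ge(\omega j^{1/4}/9)^d$ points. Eventually this exceeds the number of states, so we choose the addresses $o_s$ from this subset.

The cells
$$O_{s,s'}=\{\theta:\ \|\theta-o_s\|\le j^{3/4},\ F(s,o_s-\theta)=s'\}$$
are pairwise disjoint. On $O_{s,s'}$ we prescribe the gradient of
$$\ell_{s'}(\theta,z)=\langle x(z,s'),\theta\rangle+\frac{\|\theta-o_{s'}\|^2}{2m}.$$
The second term has gradient norm at most $(j^{3/4}+2\omega m/3)/m\le\omega$ on the cell. Hence nothing is clipped when $\|x(z,s')\|\le1-\omega$.

Start at $\theta_1=o_{s_0}$. If $\theta_t=o_{s_{t-1}}-y_{t-1}$, then on the events above $\theta_t\in O_{s_{t-1},s_t}$. Summing the $m$ gradients and adding the noise gives
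$$g_t=y_t+\theta_t-o_{s_t},\qquad \theta_{t+1}=\theta_t-g_t=o_{s_t}-y_t.$$
By induction, plain DP-SGD follows the prescribed scheme, and the adversary recovers every $y_t$ from $g$.

It remains to obtain these gradients from one smooth loss. By inner regularity, choose a compact subset of each cell so that, with high probability, all $T$ iterates of the prescribed process lie in the chosen subsets. These finitely many disjoint compact sets admit smooth cutoffs $\chi_{s,s'}$ with disjoint supports, each equal to one near its set. The loss $\sum_{s,s'}\chi_{s,s'}\ell_{s'}$ is smooth and, with high probability, produces the same trajectory. ∎
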